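# Instance-Optimal Bounded Regret in the Lexicographic Multiarmed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lexicographic multiarmed bandit with $D$ objectives when the expected reward vector of an optimal arm is known. Hüyük and Tekin showed that the regret is then bounded in time: an arm whose largest absolute gap is $g_a$ contributes $O(Dg_a+g_a^{-1}\log(1/g_a))$. We determine the optimal bound up to universal constants. Suppose that the gaps are at most one and that $m$ arms are optimal. Let $H\asymp\sum_a1/g_a$, summed over the suboptimal arms, and let $\mathrm{Ent}$ be the entropy of the distribution of $H$ over dyadic gap scales. We give an algorithm that knows none of these quantities and has regret

$$O\Big(\frac Hm\big(\log(2D)+\mathrm{Ent}\big)+\frac1{g_{\min}}\log\log\frac{e^e}{g_{\min}}\Big)$$

at every horizon. The first term is necessary for every vector of gaps, even for a learner that is told the gaps up to relabeling. The second term cannot be removed when the gaps are unknown. To our knowledge these results are new even for one objective. The algorithm also improves the bounds of Hüyük and Tekin for near-optimal prior information and for satisficing objectives.

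## 1 Introduction

Many sequential decisions are judged by several criteria that have a fixed order of importance. A treatment must be safe before its cost matters, and a route must be reliable before its delay matters. Hüyük and Tekin [1] modeled such tasks by the lexicographic multiarmed bandit (Lex-MAB). Each of $A$ arms returns a $D$-dimensional random reward, and arms are ranked by the lexicographic order of their expected rewards.

Their main theorem concerns a learner that knows the expected reward vector of a lexicographic optimal arm. Let $\Delta_a^i$ be the gap of arm $a$ in objective $i$, and let $g_a=\max_j|\Delta_a^j|$. They prove that the expected regret of their algorithm in objective $i$ never exceeds

$$\sum_{a\in\mathcal S_*^i}\Big[\Big(\frac{\pi^2}3D+1\Big)\Delta_a^i+\frac{36}{g_a}\log\frac{17}{g_a}\Big],\tag{1}$$

where $\mathcal S_*^i$ contains the arms that first fall short of the optimum in objective $i$.

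The factor $\log(1/g_a)$ in (1) pays for not knowing the gap. An arm has to be tested at finer and finer precisions, and an optimal arm has to survive all of these tests. Classical sequential tests reduce such a factor to $\log\log(1/g_a)$, but they still charge it to every arm. This is wasteful, because a rejected arm reveals a precision at which other arms may also be rejected.

We propose an algorithm that learns these precisions while it plays. It pays the iterated logarithm essentially once, at the smallest gap. The remaining cost is $H/m$ times the sum of $\log(2D)$ and an entropy. For example, with one objective, one optimal arm and all other gaps equal to $\Delta$, the bound improves

$$\text{from}\quad\frac{A\log(1/\Delta)}{\Delta}\quad\text{to}\quad\frac{A+\log\log(1/\Delta)}{\Delta}.$$

We then prove lower bounds that account for each part of this guarantee: the sum $H$, the factor $1/m$, the term $\log(2D)$, the entropy and the iterated logarithm. For $D=1$ they identify the optimal regret of every Gaussian instance with gaps at most one, averaged over the labelings of its arms.

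Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents the algorithm and the bounds, Section 5 evaluates them on examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

Lai and Robbins [3] use sequential likelihood ratio tests to obtain bounded regret when the optimal mean is known. Bubeck, Perchet and Rigollet [4] give finite-time bounds when a lower bound on the smallest gap is also known. They name the exact dependence of the bounded regret on the parameters as a main open problem, and make progress on it. Garivier, Ménard and Stoltz [5] obtain regret of order $\sum_a\Delta_a^{-1}\log(1/\Delta_a)$ from the optimal mean alone. They also prove a two-armed lower bound of order $1/\Delta$, which replaces an incorrect horizon-dependent bound in [4]. Constant regret with respect to a satisficing threshold is studied in [6, 7, 8]. Those works also consider thresholds that no arm reaches, which we do not.

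Hüyük and Tekin [1] extend the upper bound of [5] to the Lex-MAB. Their journal version [2] adds an $\Omega(T^{2/3})$ lower bound for the prior-free case. Xue et al. [9, 10] use other prior information, such as a bound on the trade-off between objectives, and their guarantees depend on the horizon or on a confidence level. For known optimal expected rewards, the best horizon-free bounds that we are aware of are those of [5] and [1].

The closest results in form concern pure exploration. Farrell [11] shows that testing a mean at an unknown distance from the null costs an iterated logarithm; see [12] for recent sharp results. Chen and Li [13] introduce gap entropy and conjecture that it governs the sample complexity of best-arm identification. Chen, Li and Qiao [14] prove part of this conjecture. It is resolved by Aronow, Kallus and Lopatto [15] and by Yao, Zhao and Zhou [16]. Li and Cheung [17] determine, up to polylogarithmic factors, the cost of finding one of several arms above a threshold.

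Our theorems are regret counterparts of those in [15, 16], but do not follow from them. Identification charges one unit per sample, assumes a unique best arm and tolerates a positive error probability. In our problem a sample costs its gap, any number of arms may be optimal, and committing to a wrong arm with positive probability gives unbounded regret. Our lower bound also makes no assumption about the learner's performance on other instances.

Several ideas below are borrowed:

- Gap entropy and the associated allocation of error probabilities come from [13].
- Testing at dyadic precisions is standard [18].
- Drawing arms at random is a standard way to profit from many good arms [19, 20].
- Lemma 3 is a variant of the one-arm lower bounds in [11] and [14, Lemma 4.1], adapted to tests that reject the null with probability close to one.
- Symmetrizing the learner, counting cheaply sampled scales and applying Gibbs' inequality is also the outline of the lower bound in [15].

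The new ingredients are the rule that learns the error allocation from past rejections, its analysis, and a proof of the counting bound that is uniform in $m$.

## 3 Problem Formulation

**System Model:** We use the model of [1]. In round $t$ the learner selects an arm $a(t)\in[A]$ and observes $\boldsymbol\mu_{a(t)}\in\mathbb R^D$ plus noise. Given the selected arm, the noise is drawn independently of the past from a fixed distribution associated with that arm. Each coordinate $\kappa$ of the noise satisfies $\mathbb E e^{\lambda\kappa}\le e^{\lambda^2/2}$ for all real $\lambda$. The coordinates may be dependent. A learner may randomize and is not given a horizon. We write $N_a\in\{0,1,\dots,\infty\}$ for the number of selections of arm $a$ over all rounds. Logarithms are natural unless a base is shown.

**Lexicographic Optimality:** An arm is lexicographic optimal if its expected reward vector is largest in the lexicographic order. Denote this vector by $\boldsymbol\mu_*$, and put $\Delta_a^i=\mu_*^i-\mu_a^i$. Define

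$$\mathcal S^i=\{a:\Delta_a^i>0\},\qquad \mathcal S_*^i=\{a\in\mathcal S^i:\Delta_a^j=0\text{ for all }j<i\}.$$

**Types of Prior Knowledge:** We treat the three settings in which [1] obtains bounded regret. In each one, the rewards are translated so that the known vector is zero.

- **(Case 1)** The learner knows $\boldsymbol\mu_*$.
- **(Case 2)** The learner knows $\boldsymbol\eta$ with $\mu_*^i-\min_{a\in\mathcal S_*^i}\Delta_a^i<\eta_i<\mu_*^i$ for all $i$, where $\min\emptyset=\infty$.
- **(Satisficing)** The learner knows $\boldsymbol\eta$, and some arm has $\mu_a^i\ge\eta_i$ for all $i$.

**Gaps and Scales:** Let $\varphi(\boldsymbol v)=\max_j|v^j|$ in Case 1, and $\varphi(\boldsymbol v)=\max_j(-v^j)$ in the other two settings. The *gap* of arm $a$ is $g_a=\max\{\varphi(\boldsymbol\mu_a),0\}$. In Case 1 this is the quantity $\nabla_a^{\max}$ of [1].

We call an arm *optimal* if $g_a=0$. In Cases 1 and 2 these are exactly the lexicographic optimal arms. In the satisficing setting they are the arms that meet all thresholds. Let $m$ be their number, assume $m<A$, and let $g_{\min}$ be the smallest positive gap.

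The *scale* of a number $g>0$ is the least integer $k\ge0$ with $2^{-k}\le g$. If $g\le1$, then $2^{-k}\le g<2^{1-k}$. The scale of a suboptimal arm is that of its gap. Let $n_k$ be the number of arms of scale $k$, and define

$$H_k=n_k2^k,\qquad H=\sum_kH_k,\qquad \mathrm{Ent}=\sum_{k:n_k>0}\frac{H_k}H\log\frac H{H_k}.$$

When all gaps are at most one, $H$ lies between $\sum_{a:g_a>0}1/g_a$ and twice that sum. The entropy is at most the logarithm of the number of occupied scales.

**Regret Definitions:** The priority-based, priority-free and satisficing regrets in objective $i$ are

$$\mathrm{Reg}_{pb}^i(T)=\sum_{t\le T}\Delta_{a(t)}^i\mathbb I\{a(t)\in\mathcal S_*^i\},\quad \mathrm{Reg}_{pf}^i(T)=\sum_{t\le T}\Delta^i_{a(t)},\quad \mathrm{Reg}_s^i(T)=\sum_{t\le T}(\eta_i-\mu_{a(t)}^i)_+.$$

We also use the *total regret*

$$R=\sum_{a:g_a>0}g_a\,\mathbb E N_a.$$

In Case 1, $R$ bounds $\sum_i\mathbb E\,\mathrm{Reg}_{pb}^i(T)$ and every $\mathbb E\,\mathrm{Reg}_{pf}^i(T)$, for all $T$. In the satisficing setting it bounds every $\mathbb E\,\mathrm{Reg}_s^i(T)$.

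## 4 Learning Algorithm and Regret Bounds

**A Learning Algorithm for All Three Settings:** *Scale-Learning Lexicographic search* (SL-LEX) proceeds in episodes. An episode draws an arm at random and tests it at precisions $1,\frac12,\frac14,\dots$ until the arm is rejected. An arm that is never rejected is played forever.

The counter $C_s$ records how many earlier episodes ended at precision $2^{-s}$. With $W=\sum_sC_s2^s$, the algorithm divides its error allowance among the precisions according to

$$q_k=\frac{\pi_k+\rho_k}2,\qquad \pi_k=\frac4{(k+1)(k+2)(k+3)},\qquad \rho_k=\sum_s\frac{C_s2^s}W\cdot\frac{2^{-|k-s|}}3,\tag{2}$$

where $\rho_k=0$ if $W=0$. The weights $\pi_k$ cover scales that have not been seen yet. The weights $\rho_k$ are a smoothed estimate of $H_k/H$.

> **Algorithm 1: SL-LEX**
>
> **Input:** the function $\varphi$.
>
> **Counters:** $C_s=0$ for all $s\ge0$.
>
> For each episode:
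>
> 1. Compute $(q_k)$ from (2), draw $a$ uniformly from $[A]$, and set $k=0$.
> 2. (Stage $k$.) Select $a$ for $\ell_k=\lceil32\cdot4^k\log(16D/q_k)\rceil$ rounds. Let $\hat{\boldsymbol\mu}$ be the average of these $\ell_k$ rewards.
> 3. If $\varphi(\hat{\boldsymbol\mu})>2^{-k-1}$, increase $C_k$ by one and end the episode. Otherwise increase $k$ by one and return to step 2.

**Theorem 1.** *In each of the three settings, SL-LEX satisfies, for every suboptimal arm $a$ of scale $k$,*

$$\mathbb EN_a\le\frac{80\cdot4^k}m\log\big(8D(k+2)^3\big)\tag{3}$$

*and*

$$\mathbb EN_a\le\frac{80\cdot4^k}m\Big(11+\log\frac{DH}{H_k}\Big)+\frac{280\cdot4^k\log(k+2)}{m+n_k}.\tag{4}$$

*If all gaps are at most one, then*

$$R\le160\,\frac Hm\,(11+\log D+\mathrm{Ent})+560\,\Gamma,\tag{5}$$

*where*

$$\Gamma=\sum_k\frac{n_k}{m+n_k}2^k\log(k+2)\le\frac4{g_{\min}}\log\Big(3+\log_2\frac1{g_{\min}}\Big).$$

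Inequality (5) is our main upper bound. The simpler inequality (3) gives a direct comparison with [1] in each objective.

**Corollary 1.** *Let $\bar g_a=\min\{g_a,1\}$. In Cases 1 and 2, SL-LEX satisfies, for all $i$ and $T$,*

$$\mathbb E\,\mathrm{Reg}_{pb}^i(T)\le\frac{320}m\sum_{a\in\mathcal S_*^i}\frac{\Delta_a^i}{\bar g_a^2}\Big[\log(8D)+3\log\Big(3+\log_2\frac1{\bar g_a}\Big)\Big].$$

*The same bound holds for $\mathrm{Reg}_{pf}^i$ with $\mathcal S^i$ in place of $\mathcal S_*^i$. In the satisficing setting it holds for $\mathrm{Reg}_s^i$, with $\eta_i-\mu_a^i$ in place of $\Delta_a^i$ and the sum taken over the arms for which this quantity is positive.*

We have $g^{-2}\log D\le D+2g^{-2}\log(1/g)$. Hence, for gaps at most one, Corollary 1 is at most a universal constant times $1/m$ times the corresponding bound of [1], in all three settings. Its order is strictly smaller as the gaps shrink, as $D$ grows, or as $m$ grows.

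**A Matching Lower Bound for Case 1:** Fix a gap vector $\boldsymbol g\in[0,1]^A$ with exactly $m$ zeros, where $1\le m<A$. Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. Generate an instance as follows. Choose $i_a\in[D]$ uniformly and independently for each arm, give arm $a$ the reward distribution $\mathcal N(-g_a\mathbf e_{i_a},I_D)$, and relabel the arms uniformly at random.

Every such instance has $\boldsymbol\mu_*=\boldsymbol0$ and $R=\lim_{T\to\infty}\sum_i\mathbb E\,\mathrm{Reg}_{pb}^i(T)$. Let $\bar R(\boldsymbol g)$ be the average of $R$ over these instances. For $D=1$, this is just an average over the labelings of one fixed instance.

**Theorem 2.** *For every $D$, every such $\boldsymbol g$ and every learner, including learners that depend on $\boldsymbol g$,*

$$\bar R(\boldsymbol g)\ge\frac1{4048}\cdot\frac Hm\big(\log(2D)+\mathrm{Ent}\big).$$

*Conversely, SL-LEX with its counters frozen at $C_s=n_s$ satisfies*

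$$R\le160\,\frac Hm\big(\log(96D)+\mathrm{Ent}\big)$$

*on every instance of the model whose gaps are a permutation of $\boldsymbol g$.*

Thus $(H/m)(\log(2D)+\mathrm{Ent})$ is the order of the minimax total regret for each individual gap vector. SL-LEX attains it without knowing the gaps, up to the additive term $\Gamma$.

**The Cost of Unknown Gaps:** The last theorem shows that this additive term is needed.

**Theorem 3.** *Fix $m,n,D\ge1$ and a learner for $m+n$ arms. Consider the instance with $m$ arms distributed as $\mathcal N(\boldsymbol0,I_D)$ and $n$ arms distributed as $\mathcal N(-2^{-k}\mathbf e_1,I_D)$. Let $R_k$ be its total regret averaged over labelings. For every integer $K\ge8$, all but at most $80\sqrt K$ indices $k\in\{0,\dots,K-1\}$ satisfy*

$$R_k\ge\frac1{16}\cdot\frac n{m+n}\,2^k\log K.$$

On these instances $\Gamma=\frac n{m+n}2^k\log(k+2)$. Every learner therefore pays a constant multiple of $\Gamma$, including its dependence on $m$ and $n$, outside a set of scales of density zero.

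## 5 Examples

The table compares orders of magnitude in Case 1 for small $\Delta=2^{-K}$. The middle column is (1) summed over the objectives and evaluated on the instances of Theorem 2.

| Setting | Bound (1) | Theorem 1 |
|---|---|---|
| $D=1$, $m=1$, all positive gaps equal to $\Delta$ | $AK/\Delta$ | $(A+\log K)/\Delta$ |
| Any $D$, $m=A/2$, all positive gaps equal to $\Delta$ | $A(D\Delta+K/\Delta)$ | $(\log(2D)+\log K)/\Delta$ |
| $D=1$, $m=1$, $2^{K-k}$ arms of gap $2^{-k}$ for $1\le k\le K$ | $K^2/\Delta$ | $(K\log K)/\Delta$ |

In the first two settings $\mathrm{Ent}=0$. By Theorems 2 and 3, no learner improves on the last column for all instances with these gaps, except on a set of values of $K$ of density zero. In the third setting $H=K/\Delta$ and $\mathrm{Ent}=\log K$, so the last column is optimal for every $K$.

These comparisons concern orders only. Our numerical constants are larger than those in (1), and we report no simulations.

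## 6 Conclusion and Future Work

We determined the bounded regret of the Lex-MAB with known optimal expected rewards, as a function of the gaps, the number of optimal arms and the number of objectives. One algorithm attains this regret for all gap vectors, up to an unavoidable additive term.

Three questions remain open. For $D>1$, our characterization is worst-case over the objectives in which the gaps occur, and a learner might avoid $\log D$ when many arms fall short in the same objective. In Case 2 we prove only upper bounds, which make no use of the margins $\mu_*^i-\eta_i$. Finally, we have not sought sharp constants.

## A Appendix

### A.1 Proof of Theorem 1 and Corollary 1

Telescoping gives $\sum_k\pi_k=1$ and $\sum_k(k+1)\pi_k=2$. We also have $\pi_{k+1}/\pi_k\in[\frac14,1]$ and $\sum_k2^{-|k-s|}\le3$. Hence, whatever the values of the counters,

$$\sum_kq_k\le1,\qquad q_k\ge\frac2{(k+2)^3},\qquad q_l\ge4^{-|l-k|}q_k.\tag{6}$$

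We begin with a single episode.

**Lemma 1.** *Condition on the history before an episode and on its arm $a$. Let $\sigma\in\{0,1,\dots,\infty\}$ be the stage at which the episode ends.*

*(i) If $a$ is optimal, then $\mathbb P(\sigma=l)\le q_l/8$ for every finite $l$, and $\mathbb P(\sigma=\infty)\ge7/8$.*

*(ii) If $a$ is suboptimal of scale $k$, then $\mathbb P(k-2\le\sigma\le k)\ge3/4$ and $\mathbb E2^\sigma\le\frac872^k$. The expected length of the episode is at most $70\cdot4^k\log(16D/q_k)$.*

*Proof.* Condition on reaching stage $l$. The function $\varphi$ is 1-Lipschitz for the supremum norm. So if $g_a\le2^{-l-2}$, rejection requires $\|\hat{\boldsymbol\mu}-\boldsymbol\mu_a\|_\infty>2^{-l-2}$. By the sub-Gaussian tail bound and a union bound, this has probability at most

$$2D\exp(-\ell_l4^{-l}/32)\le q_l/8.$$

Together with (6), this proves (i). It also shows that an arm of scale $k$ has $\mathbb P(\sigma\le k-3)\le1/8$, since $g_a<2^{1-k}\le2^{-l-2}$ for $0\le l\le k-3$.

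If $l\ge k$, then $g_a\ge2^{-l}$. Passing stage $l$ then requires a one-sided deviation of at least $2^{-l-1}$ in a coordinate that attains $\varphi(\boldsymbol\mu_a)$. This has probability at most $\exp(-\ell_l4^{-l}/8)\le1/16$. Thus $\mathbb P(\sigma\ge k+d)\le16^{-d}$ for $d\ge0$. It follows that

$$\mathbb P(k-2\le\sigma\le k)\ge1-\tfrac18-\tfrac1{16}>\tfrac34,\qquad \mathbb E2^\sigma\le2^k\sum_{d\ge0}8^{-d}=\tfrac872^k.$$

Put $\lambda=\log(16D/q_k)\ge\log16$. By (6), $\ell_l\le33\cdot4^l\lambda(1+|l-k|/2)$. The expected length is therefore at most

$$\sum_{l\le k}\ell_l+\sum_{d\ge1}16^{-d}\ell_{k+d}\le33\cdot4^k\lambda\Big(1+2\sum_{d\ge1}4^{-d}\big(1+\tfrac d2\big)\Big)=33\cdot\frac{19}9\cdot4^k\lambda\le70\cdot4^k\lambda.\qquad\square$$

Let $G$ be the number of episodes that start, and put $\theta=8A/(7m)$. By Lemma 1(i), each episode lasts forever with conditional probability at least $1/\theta$. Hence $\mathbb EG\le\theta$. More generally, at the start of any episode, the conditional expected number of remaining episodes, including the current one, is at most $\theta$.

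Write $q_k^{(h)}$, $W_h$ and $\sigma_h$ for the quantities belonging to episode $h$. Each episode draws arm $a$ with probability $1/A$. So, for an arm $a$ of scale $k$, Lemma 1(ii) gives

$$\mathbb EN_a\le\frac{70\cdot4^k}A\,\mathbb E\sum_{h=1}^G\log\frac{16D}{q_k^{(h)}}.\tag{7}$$

Inequality (3) follows from (6), (7) and $70\theta/A=80/m$.

To prove (4), we must show that the normalizer $W_h$ does not become too large. A false rejection of an optimal arm can add a very large amount to it, so we control its logarithm.

**Lemma 2.** *Let $B\ge\max\{1,H/m\}$ and $\Phi_h=\log(1+W_h/B)$. Then $\mathbb E\sum_{h=1}^G\Phi_h\le\frac{32}{21}\theta$.*

*Proof.* For $h<G$, let

$$\xi_h=\Phi_{h+1}-\Phi_h=\log\Big(1+\frac{2^{\sigma_h}}{B+W_h}\Big),$$

and let $\xi_h=0$ otherwise. Condition on the history at the start of episode $h$.

By Lemma 1(ii) and $\log(1+x)\le x$, the suboptimal arms together contribute at most $\frac87H/(AB)\le\frac87m/A$ to the conditional mean of $\xi_h$.

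If the drawn arm is optimal, Lemma 1(i) bounds the mean of $\xi_h$ by

$$\frac1{16}\sum_l(\pi_l+\rho_l)\log\Big(1+\frac{2^l}{1+W_h}\Big).$$

The part of the sum with weights $\pi_l$ is at most $\sum_l\pi_l(l+1)\log2=2\log2$. For the other part, every $s$ with $C_s>0$ has $2^s\le W_h$. Since (2) expresses $\rho$ as a mixture over such $s$, that part is at most

$$\sup_s\sum_l\frac{2^{-|l-s|}}3\big(1+(l-s)_+\big)\log2\le\frac53\log2.$$

The mean of $\xi_h$ given an optimal arm is thus at most $\frac{11}{48}\log2<\frac16$.

Altogether, the conditional mean of $\xi_h$ is at most $(\frac87+\frac16)\frac mA\le\frac{4m}{3A}$. Therefore

$$\mathbb E\sum_h\xi_h\le\frac{4m}{3A}\,\theta=\frac{32}{21}.$$

Since $\Phi_1=0$, we have $\sum_{h\le G}\Phi_h=\sum_{h<G}\xi_h(G-h)$. At the start of episode $h+1$, the variable $\xi_h$ is known and $G-h$ has conditional mean at most $\theta$. The lemma follows. $\square$

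Fix an occupied scale $k$. Let $Y_h$ be the value of $C_{k-2}+C_{k-1}+C_k$ at the start of episode $h$, where counters with negative indices are zero. By Lemma 1, each episode either lasts forever or increases this value with conditional probability at least $3(m+n_k)/(4A)$. Consequently, for every integer $y\ge0$,

$$\mathbb E\,\#\{h\le G:Y_h=y\}\le\frac{4A}{3(m+n_k)}.\tag{8}$$

When $Y_h=0$, we use $\log(1/q_k^{(h)})\le3\log(k+2)$, which follows from (6).

When $Y_h\ge1$, definition (2) gives $q_k^{(h)}\ge2^kY_h/(96W_h)$. Set

$$z=\frac{m+n_k}m,\qquad B=\frac{zH}{n_k}=\frac Hm+\frac H{n_k}.$$

This $B$ satisfies the hypothesis of Lemma 2, because $H/n_k\ge2^k\ge1$. Moreover,

$$\log\frac1{q_k^{(h)}}\le\log\Big(96\cdot\frac H{H_k}\cdot\frac{W_h}B\cdot\frac z{Y_h}\Big)\le\log\frac{96H}{H_k}+\Phi_h+\Big(\log\frac z{Y_h}\Big)_+.$$

We have $\sum_{y\ge1}(\log(z/y))_+\le\int_0^z\log(z/y)\,dy=z$. By (8), the last term, summed over the episodes with $Y_h\ge1$, has expectation at most $4A/(3m)=\frac76\theta$.

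Combining the two cases with (8) and Lemma 2 gives

$$\mathbb E\sum_{h=1}^G\log\frac{16D}{q_k^{(h)}}\le\theta\Big(\log\frac{1536\,DH}{H_k}+\frac{32}{21}+\frac76\Big)+\frac{4A\log(k+2)}{m+n_k}.$$

Since $\log1536+\frac{32}{21}+\frac76<11$, substitution in (7) proves (4).

If $g_a\le1$, then $g_a4^k\le2^{k+1}$. Multiplying (4) by $g_a$ and summing over the arms proves (5). The largest occupied scale $\bar k$ satisfies $2^{\bar k}\le2/g_{\min}$, so $\Gamma\le2^{\bar k+1}\log(\bar k+2)$ gives the stated bound on $\Gamma$.

For Corollary 1, use $\mathrm{Reg}_{pb}^i(T)\le\sum_{a\in\mathcal S_*^i}\Delta_a^iN_a$ and the analogous inequalities for the other two regrets. Every arm in these sums has $g_a>0$. Now apply (3) with $2^k\le2/\bar g_a$. $\square$

### A.2 Two Lemmas for the Lower Bounds

In the lower bounds, all rewards are Gaussian with identity covariance, and $\|\cdot\|$ is the Euclidean norm.

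A *test* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ for an i.i.d. $\mathcal N(\boldsymbol v,I_D)$ sequence. It may use an independent seed whose law does not depend on $\boldsymbol v$. We write $\mathbb P_{\boldsymbol v}$ for the corresponding probability.

**Lemma 3.** *Let $\tau$ be a test with $\mathbb P_{\boldsymbol0}(\tau=\infty)\ge\beta>0$.*

*(i) Every $\boldsymbol v\ne\boldsymbol0$ satisfies $\|\boldsymbol v\|^2\,\mathbb E_{\boldsymbol v}\tau\ge2\beta$.*

*(ii) Let $L\ge1$ and $J\ge80e^L$. Let $\boldsymbol v_1,\dots,\boldsymbol v_J$ have norms in $(0,1]$. Suppose that they are pairwise orthogonal, or that their norms have pairwise different scales. With $t_j=\lfloor L/\|\boldsymbol v_j\|^2\rfloor$,*

$$\frac1J\sum_{j=1}^J\|\boldsymbol v_j\|^2\,\mathbb E_{\boldsymbol v_j}[\tau\wedge t_j]\ge\frac{\beta L}8.$$

*Proof.* (i) We may assume $\mathbb E_{\boldsymbol v}\tau<\infty$. Let $Z$ be the log likelihood ratio of $\boldsymbol v$ against $\boldsymbol0$ at time $\tau$. Wald's identity gives $\mathbb E_{\boldsymbol v}Z=\|\boldsymbol v\|^2\mathbb E_{\boldsymbol v}\tau/2$. The claim follows from

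$$1-\beta\ge\mathbb P_{\boldsymbol0}(\tau<\infty)=\mathbb E_{\boldsymbol v}e^{-Z}\ge1-\mathbb E_{\boldsymbol v}Z.$$

(ii) Run $r=\lceil1/\beta\rceil\le2/\beta$ copies of the test in succession, with fresh samples and seeds. Their total length $\tau'$ is again a test. It satisfies $\mathbb P_{\boldsymbol0}(\tau'=\infty)\ge1-1/e$ and $\mathbb E_{\boldsymbol v}[\tau'\wedge t]\le r\,\mathbb E_{\boldsymbol v}[\tau\wedge t]$.

Let $\Lambda_j$ be the likelihood ratio of $\boldsymbol v_j$ against $\boldsymbol0$ for the first $t_j$ samples, and let $\bar\Lambda=J^{-1}\sum_j\Lambda_j$. Put

$$c_{jl}=\frac{|\langle\boldsymbol v_j,\boldsymbol v_l\rangle|}{\max\{\|\boldsymbol v_j\|,\|\boldsymbol v_l\|\}^2}\in[0,1].$$

If the two scales differ by $d\ge1$, then $c_{jl}\le2^{1-d}$. So under either hypothesis, $\sum_lc_{jl}\le5$ for each $j$. By convexity of the exponential,

$$\mathbb E_{\boldsymbol0}[\Lambda_j\Lambda_l]-1=e^{\langle\boldsymbol v_j,\boldsymbol v_l\rangle(t_j\wedge t_l)}-1\le e^{Lc_{jl}}-1\le c_{jl}e^L.$$

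Thus, under $\mathbb P_{\boldsymbol0}$, the variable $\bar\Lambda$ has mean one and variance at most $5e^L/J\le1/16$. In particular,

$$\mathbb E_{\boldsymbol0}(1-\bar\Lambda)_+=\tfrac12\mathbb E_{\boldsymbol0}|1-\bar\Lambda|\le\tfrac18.$$

The event $\{\tau'\ge t_j\}$ is determined by the seeds and the first $t_j$ samples, and it contains $\{\tau'=\infty\}$. Therefore

$$\frac1J\sum_j\mathbb P_{\boldsymbol v_j}(\tau'\ge t_j)\ge\mathbb E_{\boldsymbol0}\big[\bar\Lambda\,\mathbb I\{\tau'=\infty\}\big]\ge1-\frac1e-\frac18>\frac12.$$

Since $\|\boldsymbol v_j\|^2t_j\ge L/2$, the average in the statement is at least $L/(4r)\ge\beta L/8$. $\square$

To apply this lemma to a bandit, give each arm its own infinite sequence of rewards, which are revealed in order as the arm is selected. A learner is a rule defined on all histories, so it can be run on any array of means, even one with no zero vector.

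For each arm $f$, the count $N_f$ is a test for the sequence of $f$. Its seed consists of the other sequences and the learner's randomness. Indeed, the seed and the first $s$ rewards of $f$ determine whether an $(s+1)$st reward of $f$ is ever requested.

We also *symmetrize* the learner by applying a uniformly random relabeling before running it. The total regret of the symmetrized learner on an instance is the average total regret of the original learner over its labelings. For the symmetrized learner, permuting the labels of arms with equal means preserves the law of the sequence of selections.

**Lemma 4.** *Suppose that a symmetrized learner has $R<\infty$ on a Case 1 instance with $m$ optimal arms. Let $\mathcal B$ be a nonempty set of arms, and let $\mathbb P'$ be the law obtained by setting their means to zero. Then*

$$\mathbb P'\Big(\sum_{b\in\mathcal B}N_b=\infty\Big)\ge\frac{|\mathcal B|}{|\mathcal B|+m}.$$

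*Proof.* Let $\mathcal Z$ be the union of $\mathcal B$ and the original optimal arms. Fix $t$, and consider the event that $N_b\le t$ for all $b\in\mathcal Z$. It has probability zero in the original instance, because there every suboptimal arm is selected finitely often almost surely.

This event depends on the sequences of the arms in $\mathcal B$ only through their first $t$ entries. Changing the means of finitely many Gaussian samples preserves null sets, so the event is also $\mathbb P'$-null.

Since $t$ is arbitrary, $\mathbb P'$-almost surely some arm of $\mathcal Z$ is selected infinitely often. Choose one such arm uniformly at random. By symmetry it is uniform on $\mathcal Z$, and $|\mathcal Z|\le|\mathcal B|+m$. $\square$

### A.3 Proof of Theorem 2

For the upper bound, Lemma 1 and (7) remain valid with frozen counters. Now $W=H$ and $q_k\ge H_k/(6H)$, so

$$\mathbb EN_a\le\frac{80\cdot4^k}m\log\frac{96DH}{H_k}.$$

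Multiply by $g_a\le2^{1-k}$ and sum over the arms.

For the lower bound, symmetrize the learner. We may assume that $R<\infty$ for each of the finitely many choices of $(i_a)$. For a fixed choice and a suboptimal arm $a$, put

$$x_a=(m+1)\,g_a^2\,\mathbb EN_a.$$

Lemma 4 with $\mathcal B=\{a\}$ shows that Lemma 3 applies to $N_a$ with $\beta=1/(m+1)$. By Lemma 3(i), $x_a\ge2$. Writing $k(a)$ for the scale of $a$, we have

$$R=\frac1{m+1}\sum_{a:g_a>0}\frac{x_a}{g_a}\ge\frac1{4m}\sum_{a:g_a>0}2^{k(a)}x_a.\tag{9}$$

**Step 1: the number of objectives.** Let $\bar x_a$ be the average of $x_a$ over all choices of the objectives. Suppose that $L=\log(D/80)\ge1$. Fix $(i_b)_{b\ne a}$ and apply Lemma 3(ii) to the orthogonal vectors $-g_a\mathbf e_1,\dots,-g_a\mathbf e_D$. Averaging over $(i_b)_{b\ne a}$ gives $\bar x_a\ge\frac18\log(D/80)$. This inequality also holds when $L<1$, since $\bar x_a\ge2$.

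Hence $\log(2D)\le8\bar x_a+\log160\le11\bar x_a$, and (9) gives

$$\frac Hm\log(2D)\le44\,\bar R(\boldsymbol g).\tag{10}$$

**Step 2: few scales can be sampled cheaply.** Fix $(i_a)$, and let $\mathbb P$ and $\mathbb E$ refer to this instance. In each occupied scale $k$, choose a *representative* arm that minimizes $x_a$, and call the minimum $y_k$.

**Lemma 5.** *For every $x\ge2$, at most $e^{500x}$ occupied scales satisfy $y_k\le x$.*

*Proof.* Put $L=41x$ and $J=\lceil80e^{12L}\rceil$. Since $2J\le162e^{492x}\le e^{500x}$, it suffices to derive a contradiction from the existence of $2J$ such scales.

Among their $2J$ representatives, let $\mathcal V$ contain the $J$ with the largest gaps. Let $\mathcal F$ contain the other $J$ together with all optimal arms, so that $M=|\mathcal F|=m+J$. For $a\in\mathcal V$, put $t_a=\lfloor L/g_a^2\rfloor$. For $f\in\mathcal F$, let $\mathbb P_{f\to a}$ be the law obtained by changing the mean of $f$ to $\boldsymbol\mu_a$ and leaving all other means unchanged. We bound

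$$Q=\frac1{JM}\sum_{a\in\mathcal V}\sum_{f\in\mathcal F}g_a^2\,\mathbb E_{f\to a}[N_f\wedge t_a]$$

from below and from above.

For each $f$, Lemma 4 with $\mathcal B=\{f\}$ allows us to apply Lemma 3(ii) to $N_f$, with $\beta=1/(m+1)$ and the vectors $(\boldsymbol\mu_a)_{a\in\mathcal V}$. Their norms have different scales, so

$$Q\ge\frac L{8(m+1)}.\tag{11}$$

For the upper bound, fix $a$, $f$ and an integer $0\le s<t_a$. Let $E_s$ be the event that $a$ is selected for the $(s+1)$st time while $f$ has been selected at most $s$ times. If $N_f>s$, then either $E_s$ occurs or the same event with $a$ and $f$ exchanged occurs. Under $\mathbb P_{f\to a}$ the two arms have equal means, so these two events have equal probability.

Let $\Lambda_{f,a}$ be the likelihood ratio of $\boldsymbol\mu_a$ against $\boldsymbol\mu_f$ for the first $t_a$ entries of the sequence of $f$. The event $E_s$ depends on that sequence only through its first $s$ entries. Hence

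$$\mathbb P_{f\to a}(N_f>s)\le2\,\mathbb P_{f\to a}(E_s)=2\,\mathbb E[\Lambda_{f,a}\mathbb I\{E_s\}]\le2\,\mathbb E[\Lambda_{f,a}\mathbb I\{N_a>s\}].$$

Sum over $s$ and average over $f$. With $\bar\Lambda_a=M^{-1}\sum_f\Lambda_{f,a}$, we obtain

$$\frac1M\sum_f\mathbb E_{f\to a}[N_f\wedge t_a]\le2\,\mathbb E[\bar\Lambda_a(N_a\wedge t_a)]\le4\,\mathbb EN_a+2t_a\,\mathbb E(\bar\Lambda_a-2)_+.\tag{12}$$

Under $\mathbb P$, the variables $(\Lambda_{f,a})_{f\in\mathcal F}$ have mean one. They are independent, since they are functions of different sequences. We have $g_f\le g_a$ and $\langle\boldsymbol\mu_a,\boldsymbol\mu_f\rangle\ge0$, so $\|\boldsymbol\mu_a-\boldsymbol\mu_f\|^2\le2g_a^2$. Therefore

$$\mathbb E(\Lambda_{f,a}-1)^4\le1+\mathbb E\Lambda_{f,a}^4=1+e^{6t_a\|\boldsymbol\mu_a-\boldsymbol\mu_f\|^2}\le2e^{12L}.$$

A sum of $M$ independent centered variables with fourth moments at most $c$ has fourth moment at most $3M^2c$. Thus $\mathbb E(\bar\Lambda_a-1)^4\le6e^{12L}/M^2$. Using $(u-2)_+\le(u-1)^4/9$ and $M^2\ge(m+1)J$, we get

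$$\mathbb E(\bar\Lambda_a-2)_+\le\frac{e^{12L}}{M^2}\le\frac1{80(m+1)}.$$

Multiply (12) by $g_a^2$ and average over $a\in\mathcal V$. Since $x_a\le x$ and $g_a^2t_a\le L$,

$$Q\le\frac{4x+L/40}{m+1}.$$

Together with (11), this gives $L\le40x$, which contradicts $L=41x$. $\square$

**Step 3: from counting to entropy.** Order the occupied scales by increasing $y_k$, breaking ties arbitrarily, and let $j_k\ge1$ be the rank of scale $k$. Lemma 5 with $x=y_k$ gives $\log j_k\le500y_k$.

Put $p_k=H_k/H$. Since $\sum_k1/(2j_k^2)\le1$, Gibbs' inequality and $y_k\ge2$ yield

$$\mathrm{Ent}\le\sum_kp_k\log(2j_k^2)\le\log2+1000\sum_kp_ky_k\le1001\sum_kp_ky_k.$$

By (9), $R\ge\frac H{4m}\sum_kp_ky_k$. Hence $\frac Hm\mathrm{Ent}\le4004R$ for every choice of $(i_a)$. Averaging over these choices and adding (10) proves the lower bound. $\square$

### A.4 Proof of Theorem 3

Symmetrize the learner, and let $\mathcal B$ be the set of the $n$ suboptimal arms. If $R_k=\infty$ for all $k$, there is nothing to prove, so suppose that some $R_k$ is finite.

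When the arms in $\mathcal B$ share a mean $\boldsymbol v$, we may draw all their rewards from one common i.i.d. $\mathcal N(\boldsymbol v,I_D)$ sequence without changing the law of the run. Then $\tau=\sum_{b\in\mathcal B}N_b$ is a test for this sequence. By Lemma 4,

$$\mathbb P_{\boldsymbol0}(\tau=\infty)\ge\beta=\frac n{m+n}.$$

For $\boldsymbol v_k=-2^{-k}\mathbf e_1$ we have $\|\boldsymbol v_k\|^2\,\mathbb E_{\boldsymbol v_k}\tau=2^{-k}R_k$. Put $L=\frac12\log K$, which is at least one. An index $k$ that violates the asserted bound satisfies

$$\|\boldsymbol v_k\|^2\,\mathbb E_{\boldsymbol v_k}\tau<\frac{\beta L}8.$$

The norms of the vectors $\boldsymbol v_k$ have different scales. By Lemma 3(ii), there are fewer than $80e^L=80\sqrt K$ such indices. $\square$
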